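\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\g}{\mathcal L}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\gb}{\overline g}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Global Convergence of Neural Actor-Critic Methods for Fully Nonlinear Hamilton--Jacobi--Bellman PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

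\begin{document}
\maketitle

\begin{abstract}
Cohen, Hebner, Jiang and Sirignano showed that a neural actor-critic algorithm for Hamilton--Jacobi--Bellman (HJB) equations has an infinite-width limit whose fixed points solve the control problem. They left open whether training reaches such a point. We prove global convergence for smooth, uniformly elliptic problems in which both the drift and the diffusion are bounded and controlled, under a nondegenerate version of their condition on the Hamiltonian. We keep their update rules and specify the activation, the law of the initial weights, and the two functions that impose the boundary condition. If the initial weights and the ratio of actor to critic learning rates are large enough, then the critic converges in $C^2$ to the value function and the actor converges uniformly to the optimal control, at rate $t^{-1/3}$ or better. The sampling density can be any smooth positive function. We assume neither monotonicity nor bounds on the trajectory, and we show that the monotonicity hypothesis previously proposed for this problem excludes every controlled diffusion. The guarantee extends to the finite-width, discrete-time, minibatch algorithm, at a cost polynomial in the inverse accuracy.
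\end{abstract}

\section{Introduction}

\subsection{Stochastic optimal control}
Let $\Omega\subset\R^d$ be bounded and open. A controller chooses actions $u_t\in\R^k$, which steer
\[
dX_t=b(X_t,u_t)\,dt+\Phi(X_t,u_t)\,dW_t,\qquad X_0=x,
\]
until its exit time $\tau_\Omega$ from $\Omega$. With discount rate $\gamma\ge0$, the cost is
\[
V^u(x)=\E\Big[\int_0^{\tau_\Omega}e^{-\gamma t}c(X_t,u_t)\,dt+e^{-\gamma\tau_\Omega}g(X_{\tau_\Omega})\Big].
\]
Put $\Sigma=\frac12\Phi\Phi^\intercal$ and define the Hamiltonian
\[
H(x,a,p,M)=\Sigma(x,a):M+b(x,a)\cdot p+c(x,a).
\]
For functions $U,Q$ of $x$ we abbreviate $H(U,Q)=H(\cdot,U,\nabla Q,D^2Q)$. We also write
\[
L^UQ=\Sigma(\cdot,U):D^2Q+b(\cdot,U)\cdot\nabla Q-\gamma Q,\qquad \g^UQ=L^UQ+c(\cdot,U).
\]
The value function $V=\inf_uV^u$ is characterized by the HJB equation
\begin{equation}\label{hjb}
F[V]:=\inf_{a}\g^aV=0\ \text{ in }\Omega,\qquad V=g\ \text{ on }\partial\Omega .
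\end{equation}
This equation is fully nonlinear when $\Sigma$ depends on the action.

Cohen, Hebner, Jiang and Sirignano \cite{CHJS} solve \eqref{hjb} with two networks, trained on points drawn from a fixed measure $\mu$. The actor $U$ descends $\int H(U,Q)\,d\mu$. The critic has the form $Q=\gb+\eta Z$, where $Z$ is a network, $\gb$ extends $g$, and $\eta$ vanishes on $\partial\Omega$. It follows the biased gradient of \cite{CJS}. They prove that, as the widths grow, the pair approaches the solution of
\begin{equation}\label{ode}
\dot Q_t=\omega_t\,\B\g^{U_t}Q_t,\qquad \dot U_t=-\alpha_t\,\A\,\partial_aH(U_t,Q_t),\qquad (Q_0,U_0)=(\gb,0).
\end{equation}
Here $\alpha,\omega$ are learning rates, $\A$ is the neural tangent kernel (NTK) operator on $L^2(\mu)$, and $\B=\eta\A\eta$. If every critical point of $a\mapsto H$ is a minimizer, then fixed points of \eqref{ode} solve the control problem \cite[Theorem 3.13]{CHJS}. Convergence to a fixed point is posed as an open problem in \cite[Section 3.3]{CHJS}, where uniform strong monotonicity of the operators $\g^u$ in $L^2(\mu)$ is suggested as a hypothesis.

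\subsection{Challenges for a convergence proof}
The critic's update is not a gradient, and $\mu$ is unrelated to the law of the controlled process. So there is no loss that is known to decrease, and even a linear problem can be unstable (Proposition \ref{diverge}). Monotonicity would supply a Lyapunov function, but uniform monotonicity forces $\Sigma$ to be independent of the action (Proposition \ref{nomono}). It therefore says nothing about fully nonlinear equations.

A controlled diffusion brings two more difficulties. First, the actor responds to $D^2Q$, whereas the critic's dynamics dissipate only the $H^1$ norm. Since $\A$ and $\B$ are compact, there is no spectral gap to compensate for the lost derivative. Second, $D^2Q$ must be controlled up to $\partial\Omega$, where the factor $\eta$ makes the dynamics degenerate.

\subsection{Features of this paper}
\begin{itemize}
\item We prove that \eqref{ode} converges to the value function and the optimal control in $C^2(\Ob)\times C^0(\Ob)$, with a rate (Theorem \ref{main}). This is the topology asked for in \cite{CHJS}. The networks belong to the class allowed there, and their kernel does not depend on the target accuracy. There is no smallness or Cordes condition on the control of $\Sigma$, and $\gamma=0$ is allowed.
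\item We prove the same bounds for the algorithm with finite width, discrete steps and Monte Carlo gradients (Theorem \ref{finite}).
\item With a softmax actor, smooth uniformly elliptic problems with a compact action set can be solved to any prescribed accuracy, with no convexity assumption (Corollary \ref{soft}).
\end{itemize}
The theorems concern the network design of Section \ref{design}. They do not decide whether monotonicity suffices for an arbitrary kernel, and they do not cover degenerate or unbounded coefficients. Our exponents are bounded independently of $d$, but we make no such claim about the constants.

\subsection{Outline of the argument}
Initial weights of size $1/\eps$ make $\A$ close to a multiplication operator. With a fast actor, the critic should then follow a parabolic Bellman equation, roughly $\partial_tQ=\eta^2F[Q]$, which has a maximum principle. The usual choice of $\eta$ behaves badly in this limit: for the model equation $\partial_tQ=x^2Q_{xx}$, the boundary value $Q_{xx}(t,0)$ grows like $e^{2t}$.

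We instead make $\eta$ very large just inside the boundary. The limiting equation becomes $\kappa\,\partial_tQ=F[Q]$, with $\kappa$ vanishing to high order on $\partial\Omega$. Near the boundary it is effectively elliptic, and Evans--Krylov theory gives bounds that are uniform in time. We show that the critic stays close to its solution in $C^3$ for all time. Finally, we treat the actor in Besov spaces, where its estimates are uniform in the learning rate and the lost derivative can be recovered by interpolation.

\section{Review of Convergence Results}

\subsection{Neural solvers for PDEs}
The closest results are \cite{CHJS} and \cite{CJS}. The latter has no actor. It proves $L^2$ convergence, along almost every sequence of times, for strongly monotone equations. Sirignano, Spiliopoulos and Cohen \cite{SSC} prove convergence in $H^1$ of residual minimization for a class of semilinear equations. These papers impose the boundary condition by the multiplicative construction of \cite{MM}, as we do.

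\subsection{Idealized flows and policy iteration}
Zhou and Lu prove convergence of a policy gradient flow with exact policy evaluation \cite{ZL1}, and of an actor-critic flow on the torus with uncontrolled diffusion \cite{ZL2}. These are function-space flows with no network kernel, and regularity along the flow is assumed. Neural policy iteration for semilinear equations is analyzed in \cite{IRZ}, given sufficiently accurate linear solves. Gomes et al.\ \cite{GGKTZ} prove global convergence of exact Newton iterations for semilinear equations, and local convergence for fully nonlinear ones. We know of no published global convergence theorem for a gradient-trained neural actor-critic pair with a controlled diffusion.

\subsection{Ideas borrowed from other work}
Instability of off-policy semi-gradient methods goes back to Baird \cite{Baird}, and their stability under an invariant weight to Tsitsiklis and Van Roy \cite{TVR}. The idea that a nearly diagonal NTK stabilizes Q-learning appears in \cite{AKA}. It is pursued in \cite{YAA} with the Fourier features of \cite{RR}. Our resolvent estimate adds angles of numerical ranges, a classical device \cite{GR}. The actor estimate is a form of maximal regularity in interpolation spaces \cite{DPG}. Corollary \ref{soft} uses the entropy relaxation studied in \cite{RZ}.

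\section{The Algorithm and its Analysis}

\begin{assumption}[Data]\label{data}
There is $\rho\in C_b^\infty(\R^d)$ with $\Omega=\{\rho>0\}$ and $\nabla\rho\ne0$ on $\partial\Omega$. The function $g$ is smooth, and $\Phi,b,c$ are smooth on $\Ob\times\R^k$. The functions $\Phi$, $b$ and the $x$-gradients of $\Phi,b,c$ are bounded, and $\Sigma$ is uniformly positive definite. The measure $\mu$ has a density $m$ that is smooth and positive on $\Ob$.
\end{assumption}

\begin{assumption}[Nondegenerate first-order condition]\label{ham}
There is a smooth map $\hat u(x,p,M)$ such that $\partial_a^2H(x,\hat u,p,M)$ is positive definite and
\[
\partial_aH(x,a,p,M)\cdot(a-\hat u(x,p,M))>0\qquad\text{whenever }a\ne\hat u(x,p,M).
\]
\end{assumption}

Integration along rays shows that $\hat u$ is the unique minimizer of $H$. On compact sets of $(x,a,p,M)$ we have
\begin{equation}\label{coercive}
\partial_aH\cdot(a-\hat u)\ge C^{-1}|a-\hat u|^2,\qquad 0\le H-\min_aH\le C|a-\hat u|^2 .
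\end{equation}
Write $\hat u[Q]=\hat u(\cdot,\nabla Q,D^2Q)$. The operator $F$ is smooth, and its linearization is $F'[Q]=L^{\hat u[Q]}$. By the elliptic theory recalled in Section \ref{proofs} and the verification theorem, $V\in C^\infty(\Ob)$ solves \eqref{hjb} and $u^*=\hat u[V]$ is optimal.

\begin{remark}
For $k=1$, Assumption \ref{ham} is \cite[Assumption 3.11]{CHJS} together with the requirement that the minimum is attained and nondegenerate. It does not require convexity. For example, it holds for $\Sigma=\Sigma_0(x)+\Sigma_1(x)\tanh a$, $b=b_0(x)+b_1(x)\tanh a$ and $c=c_0(x)+a^2/2$, because $a\mapsto a\cosh^2a$ is an increasing diffeomorphism of $\R$.
\end{remark}

\subsection{The algorithm}\label{design}
Fix an even integer $s\ge2d+8$ and let $\eps\in(0,1/2]$. A neuron with parameter $\mathsf z=(\mathsf c,\mathsf w,\mathsf b)$ is the function $\mathsf n(x;\mathsf z)=\mathsf c\cos(\mathsf w\cdot x+\mathsf b)$. Both $Z_\phi$ and $U_\theta$ have the form $N^{-3/4}\sum_{i=1}^N\mathsf n(\cdot;\mathsf z^i)$, with $\mathsf c\in\R$ for the critic and $\mathsf c\in\R^k$ for the actor. All parameters are trained. They are initialized independently, as follows:
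\begin{itemize}
\item each coordinate of $\mathsf c$ has a fixed bounded, centered law;
\item $\mathsf b$ is uniform on $[0,2\pi]$;
\item $\mathsf w$ has density proportional to $(1+|\eps\mathsf w|^{2s})^{-1}$ on $\R^d$.
\end{itemize}
The critic is
\[
Q_\phi=\gb+\eta Z_\phi,\qquad \eta=\frac{\rho}{\rho^s+\eps^s}.
\]
We take $\gb$ to be a \emph{compatible} extension of $g$. This means that $\gb\in C^\infty(\Ob)$ and $F[\gb]/\rho^{2s-1}\in C^\infty(\Ob)$. No differential equation has to be solved to find one.

\begin{lemma}[Compatible extensions]
A compatible extension can be built from any smooth extension $g_0$ by solving a monotone scalar equation pointwise and making $2s-2$ explicit corrections.
\end{lemma}
\begin{proof}
Let $\chi$ be a smooth cutoff, equal to one near $\partial\Omega$ and supported where $\nabla\rho\ne0$. Where $\nabla\rho\ne0$, uniform ellipticity gives a unique smooth solution $y(x)$ of
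\[
\min_aH(x,a,\nabla g_0,D^2g_0+2y\,\nabla\rho\otimes\nabla\rho)=\gamma g_0 .
\]
Then $g_1=g_0+\chi\rho^2y$ satisfies $F[g_1]=0$ on $\partial\Omega$. Suppose that $F[g_j]=O(\rho^j)$ for some $j\ge1$, and set
\[
g_{j+1}=g_j-\frac{\chi\rho^2F[g_j]}{(j+2)(j+1)\,\Sigma(\cdot,\hat u[g_j])\nabla\rho\cdot\nabla\rho}.
\]
The operator $F'[g_j]$ maps $g_{j+1}-g_j$ to $-F[g_j]+O(\rho^{j+1})$, and the quadratic remainder is $O(\rho^{2j})$. Hence $F[g_{j+1}]=O(\rho^{j+1})$. Take $\gb=g_{2s-1}$.
\end{proof}

These choices satisfy Assumptions 3.2, 3.3 and 3.5 of \cite{CHJS}. Their Algorithm 1, with step $\Delta t$ and constant learning rates, reads
\begin{equation}\label{alg}
\begin{aligned}
\phi_{l+1}&=\phi_l+\Delta t\,\omega N^{1/2}\int\big(\g^{U_{\theta_l}}Q_{\phi_l}\big)\,\nabla_\phi Q_{\phi_l}\,d\mu_l,\\
\theta_{l+1}&=\theta_l-\Delta t\,\alpha N^{1/2}\int\partial_aH(U_{\theta_l},Q_{\phi_{l+1}})\cdot\nabla_\theta U_{\theta_l}\,d\mu_l'.
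\end{aligned}
\end{equation}
Each of $\mu_l,\mu_l'$ is $\mu(\Omega)$ times the empirical measure of $\mathfrak m$ fresh independent samples from $\mu/\mu(\Omega)$. In \cite{CHJS} the residuals are also clipped at a level that tends to infinity with $N$. Our results hold with or without this clipping.

\subsection{Convergence of the limit training dynamics}
Set
\[
n=\lfloor d/2\rfloor+1,\qquad r=\frac{s-2-n}{2s}\in\Big[\frac13,\frac12\Big).
\]

\begin{theorem}[Global convergence]\label{main}
Let Assumptions \ref{data} and \ref{ham} hold, and fix $s$ and $\gb$ as above. There is $\eps_0>0$ such that, for every $\eps\le\eps_0$, there are constants $\Lambda_0,C$ with the following property. If $\alpha,\omega$ are continuous and $\alpha_t\ge\Lambda_0\omega_t>0$, then \eqref{ode} has a unique global solution. With $\mathcal T_t=1+\int_0^t\omega_\tau d\tau$, it satisfies
\begin{equation}\label{rates}
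\begin{gathered}
\nor{Q_t-V}_{H^1}\le C\mathcal T_t^{-1/2},\qquad
\nor{Q_t-V}_{C^2(\Ob)}+\nor{U_t-u^*}_{C^0(\Ob)}\le C\mathcal T_t^{-r},\\
0\le V^{U_t}-V\le C\mathcal T_t^{-2r}\quad\text{on }\Ob .
\end{gathered}
\end{equation}
In particular, $(Q_t,U_t)\to(V,u^*)$ whenever $\int_0^\infty\omega_t\,dt=\infty$.
\end{theorem}
\begin{proof}See Section \ref{mainproof}.\end{proof}

\subsection{Convergence of the finite algorithm}
\begin{theorem}[Finite width, step size and batch size]\label{finite}
In the setting of Theorem \ref{main}, fix $\eps\le\eps_0$, constant rates $\alpha\ge\Lambda_0\omega>0$, and $\mathfrak p\in(0,1)$. There is $C$ such that the following holds for every $T\ge1$. If
\[
N\ge CT^{12},\qquad \Delta t\le C^{-1}T^{-2},\qquad \mathfrak m\ge CT^5/\Delta t,
\]
then, with probability at least $1-\mathfrak p$, the iterates $(Q_{\phi_l},U_{\theta_l})$ of \eqref{alg} satisfy \eqref{rates} at all times $t=l\Delta t\le T$.
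\end{theorem}
\begin{proof}See Section \ref{mainproof}.\end{proof}

Taking $T$ of order $\delta^{-3/2}$ gives a feedback control that is $\delta$-optimal from every starting point. The number of neuron evaluations is polynomial in $1/\delta$, with an absolute exponent. We have not tried to optimize that exponent.

\section{Constructed Control Problems}

\subsection{Arbitrary Hamiltonians}
Consider a problem with a compact metric action set. Suppose that its coefficients are jointly continuous, are smooth in $x$, and obey the bounds of Assumption \ref{data}. Let $V_0$ be its value function. Given actions $\mathsf a_0,\dots,\mathsf a_k$ and $\vartheta>0$, define a relaxed problem with actions $a\in\R^k$ as follows. Put $a_0=0$ and $\pi_i=e^{a_i}/\sum_{j=0}^ke^{a_j}$. Average $\Sigma,b,c$ over the $\mathsf a_i$ with weights $\pi_i$, and add $\vartheta\sum_i\pi_i\log\pi_i$ to the running cost.

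\begin{corollary}\label{soft}
Theorems \ref{main} and \ref{finite} apply to every such relaxed problem. For each $\delta>0$, the actions $\mathsf a_i$ and the weight $\vartheta$ can be chosen so that its value function $V$ satisfies $\nor{V-V_0}_{C^0}\le\delta$.
\end{corollary}
\begin{proof}
Let $H_i$ be the original Hamiltonian at $\mathsf a_i$, and put $\hat u_i=(H_0-H_i)/\vartheta$. The relaxed Hamiltonian has gradient $\vartheta\,\Gamma(a)(a-\hat u)$, where $\Gamma=(\pi_i\delta_{ij}-\pi_i\pi_j)_{i,j=1}^k$ is positive definite. This gives Assumption \ref{ham}.

Since $V_0\in C^2(\Ob)$, a fine net of actions and then a small $\vartheta$ make $\nor{F[V_0]}_{C^0}$ as small as we wish. With $\Psi$ as in \eqref{barrier} below, comparison gives $|V-V_0|\le\nor{F[V_0]}_{C^0}\Psi$.
\end{proof}

\subsection{Controlled diffusions are not uniformly monotone}
\begin{proposition}\label{nomono}
Under Assumption \ref{data}, suppose that $\int fL^uf\,d\mu\le C\nor f_{H^1}^2$ for all smooth feedback controls $u$ and all $f\in C_c^\infty(\Omega)$. Then $\Sigma$ does not depend on $a$.
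\end{proposition}
\begin{proof}
Otherwise there are $a_1,a_2,\xi$ such that $D(x)=(\Sigma(x,a_1)-\Sigma(x,a_2))\xi\cdot\xi$ is positive on a ball. Let $\chi$ be a bump function on that ball, and let $f_j=\chi\,(1+j^{-1}\sin(j\xi\cdot x))$. Put $u_j=a_1$ where $\sin(j\xi\cdot x)<0$ and $u_j=a_2$ elsewhere. The $f_j$ are bounded in $C^1$, while
\[
\frac1j\int f_jL^{u_j}f_j\,d\mu\longrightarrow\frac1\pi\int\chi^2D\,d\mu>0 .
\]
Mollifying each $u_j$ at a small enough scale gives a contradiction.
\end{proof}

\subsection{Divergence at a fixed scale}
The threshold $\eps_0$ has to depend on the problem.

\begin{proposition}\label{diverge}
Let $d\ge2$, and fix $\Omega,\mu,\gamma,s$ and $\eps$. There is a problem satisfying Assumptions \ref{data} and \ref{ham}, with $\Phi=\mathrm{Id}$ and compatible extension $\gb=0$, for which $V\not\equiv0$ and
\[
Q_t=\Big(1-\exp\int_0^t\omega_\tau d\tau\Big)V
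\]
for all learning rates.
\end{proposition}
\begin{proof}See Section \ref{mainproof}.\end{proof}

\section{Proofs of Results}\label{proofs}
We write $\ip\cdot\cdot$ for the inner product of $L^2(\mu)$ and $\nor\cdot_j$ for the norm of $H^j(\Omega)$. The norm $\nor\cdot_{-1}$ is dual to $H^1_0(\Omega)$ under $\ip\cdot\cdot$. For a second-order operator $L$, let $|L|$ be the $C^1(\Ob)$ norm of its coefficients. Integration by parts gives $\nor{Le}_{-1}\le C|L|\nor e_1$. \emph{In Sections \ref{sec:kernel}--\ref{sec:greedy}, the constants $C$ are independent of $\eps$ and $t$.}

We use the comparison principle, the Krylov--Safonov and Schauder estimates \cite{GT,Lie}, and two results of Evans--Krylov theory. They hold for every sufficiently small H\"older exponent $\sigma>0$.
\begin{itemize}
\item[(E)] Suppose that the coefficients obey the bounds of Assumption \ref{data} and that $c$ is bounded below. For $f\in C^\sigma(\Ob)$, the problem $F[Q]=f$, $Q|_{\partial\Omega}=g$ has a unique solution in $C^2(\Omega)\cap C^0(\Ob)$. It satisfies $\nor Q_{C^{2,\sigma}(\Ob)}\le C(1+\nor f_{C^\sigma(\Ob)})$ \cite{Saf}.
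\item[(P)] Under Assumptions \ref{data} and \ref{ham}, let $\kappa_0$ be smooth and positive on $\Ob$. The equation $\kappa_0\partial_tQ=F[Q]$, with $Q=\gb$ on the parabolic boundary, has a solution that is continuous on $\Ob\times[0,\infty)$ and smooth on $\Omega\times[0,\infty)$. Solutions of such concave equations obey parabolic $C^{2,\sigma}$ estimates in the interior, in terms of their supremum and the ellipticity and Lipschitz bounds of the equation. Away from the lateral boundary, these estimates extend to the initial time, given a $C^3$ bound on the initial datum \cite{Kry,Lie}.
\end{itemize}
Applying (E) with $c\equiv-1$ and $g=0$, and changing sign, we obtain $\Psi\in C^2(\Ob)$ with
\begin{equation}\label{barrier}
\sup_aL^a\Psi=-1,\qquad C^{-1}\rho\le\Psi\le C\rho .
\end{equation}
The lower bound holds because a small multiple of $\rho$ is a subsolution.

\subsection{The kernel and the linearized critic}\label{sec:kernel}
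Let $\mathsf v$ be the variance of an output weight. Averaging over $\mathsf b$ shows that the NTK is
\[
A(x,y)=\E[\nabla_{\mathsf z}\mathsf n(x;\mathsf z)\cdot\nabla_{\mathsf z}\mathsf n(y;\mathsf z)]=\tfrac12\big(1+\mathsf v+\mathsf v\,x\cdot y\big)\,\E\cos(\mathsf w\cdot(x-y)).
\]
The actor's kernel is the same function times the identity matrix. Let $K=(1+\eps^{2s}(-\Delta)^s)^{-1}$ on $\R^d$. Put $\ell_0=1$ and $\ell_j=(\mathsf v/(1+\mathsf v))^{1/2}x_j$ for $1\le j\le d$. Up to a positive factor depending on $\eps$,
\begin{equation}\label{Aform}
\A f=\sum_{j=0}^d\ell_j\,K(\ell_j\,m\mathbf 1_\Omega f)\big|_\Omega .
\end{equation}
We absorb that factor and $\omega$ into the time variable. The flow becomes
\begin{equation}\label{flow}
\dot Q=\B\g^UQ,\qquad \dot U=-\Lambda_t\A\,\partial_aH(U,Q),\qquad \Lambda=\alpha/\omega .
\end{equation}

Let $\nor f_K^2=\int_{\R^d}(|f|^2+\eps^{2s}|\nabla^sf|^2)\,dx$. Give $H^s(\Omega)$ the equivalent Hilbert norm
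\[
\nor Z_A^2=\min\Big\{\sum_j\nor{f_j}_K^2:\ Z=\sum_j\ell_jf_j\text{ on }\Omega\Big\}.
\]
Let $\HB=\eta H^s(\Omega)$, with $\nor{\eta Z}_B=\nor Z_A$. This space lies in $H^1_0\cap C^3(\Ob)$ and contains every smooth function that vanishes on $\partial\Omega$.

By \eqref{Aform}, $\A$ and $\B$ map $L^2$ boundedly into $H^{2s}(\Omega)$. The tuple $(K(\ell_jm\mathbf 1_\Omega f))_j$ pairs with any representation of $Z$ to give $\ip fZ$. Hence
\begin{equation}\label{repro}
\ip{\A f}Z_A=\ip fZ,\qquad \ip{\B f}e_B=\ip fe .
\end{equation}
In particular, the vector field of \eqref{flow} is locally Lipschitz from $C^2\times C^0$ to $\HB\times H^s$. So there is a unique maximal solution. It lies in $(V+\HB)\times H^s$ and continues for as long as it is bounded in $C^2\times C^0$.

\begin{lemma}[Kernel estimates]\label{kernel}
For integers $0\le j\le s$,
\begin{equation}\label{inverse}
\nor Z_j\le C\eps^{-j}\nor Z_A,\quad \nor e_j\le C\eps^{1-s-j}\nor e_B,\quad \nor{\A f}_A\le C\nor f_0,\quad \nor{\B f}_B\le C\eps^{-s}\nor f_{-1}.
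\end{equation}
Let $\psi\in C^s(\Ob)$ be positive. For small $\eps$ and complex $e\in\HB$,
\begin{equation}\label{mult}
\nor{\psi e}_B\le C\nor e_B,\qquad \operatorname{Re}\ip e{\psi e}_B\ge C^{-1}\nor e_B^2,\qquad |\operatorname{Im}\ip e{\psi e}_B|\le C\eps\nor e_B^2 .
\end{equation}
\end{lemma}
\begin{proof}
Plancherel's theorem gives $\nor{\nabla^jf}_{L^2}\le\eps^{-j}\nor f_K$, and hence the first bound. The function $y/(1+y^s)$ has bounded derivatives of all orders, so $|D^j\eta|\le C\eps^{1-s-j}$. This gives the second bound. The other two follow from \eqref{repro} by duality.

Extend $\psi$ to a function in $C^s_b(\R^d)$ with a positive lower bound. Let $(f_j)$ be the minimal representation of $e/\eta$. Then $(\psi f_j)$ represents $\psi e/\eta$. By minimality, $(f_j)$ is orthogonal to all representations of zero, so $\ip e{\psi e}_B=\sum_j\ip{f_j}{\psi f_j}_K$. Leibniz's rule gives $\nor{\psi f}_K\le C\nor f_K$ and
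\[
\ip f{\psi f}_K=\int\psi\,(|f|^2+\eps^{2s}|\nabla^sf|^2)\,dx+O(\eps)\nor f_K^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Linear stability]\label{linear}
Let $\mathcal F$ be a family of uniformly elliptic operators $L=\Sigma(x):D^2+b(x)\cdot\nabla-\gamma$ with coefficients in $C^{s+2}(\Ob)$. Suppose that $\mathcal F$ is compact for $|\cdot|$. For small $\eps$ and all $L\in\mathcal F$, the semigroup $S(t)=e^{t\B L}$ on $\HB$ satisfies
\begin{equation}\label{semi}
\begin{aligned}
\nor{S(t)e}_B+t^{1/2}\nor{S(t)e}_1&\le C\nor e_B,\\
t^{1/2}\nor{S(t)\B f}_B+(t+\eps^{2s})\nor{S(t)\B f}_1&\le C\nor f_{-1}.
\end{aligned}
\end{equation}
Moreover, $\nor{S(t)e}_B\to0$ as $t\to\infty$ for each $e\in\HB$.
\end{lemma}
\begin{proof}
Extend $L_0=L+\gamma$ to a ball containing $\Ob$. Let $\pi$ be the principal Dirichlet eigenfunction of its formal adjoint on that ball. Then $\pi\in C^s(\Ob)$, $\pi>0$ on $\Ob$, and $L_0^*\pi\le0$. Put $\psi=\pi/m$. For $e\in\HB$, both $|e|^2$ and its gradient vanish on $\partial\Omega$. Therefore
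\[
-\operatorname{Re}\ip{Le}{\psi e}=\int_\Omega\Big(\pi\,\Sigma\nabla e\cdot\nabla\bar e+\gamma\pi|e|^2-\tfrac12|e|^2L_0^*\pi\Big)dx\ge C^{-1}\nor e_1^2 .
\]
Also $|\ip{Le}{\psi e}|\le C\nor e_1^2$. Both bounds persist, with the same $\psi$, for operators close to $L$ in $|\cdot|$. So finitely many weights $\psi$ serve for all of $\mathcal F$.

It follows that there is $\vartheta>0$, independent of $\eps$, such that $D=-\ip{Le}{\psi e}$ satisfies $|\arg D|\le\frac\pi2-3\vartheta$. By \eqref{mult}, $P=\ip e{\psi e}_B$ satisfies $|\arg P|\le\vartheta$ for small $\eps$. Let $z\neq0$ with $|\arg z|\le\frac\pi2+\vartheta$. The angle between $zP$ and $D$ is then at most $\pi-\vartheta$, and so
\[
|z|\nor e_B^2+\nor e_1^2\le C|zP+D|=C\,|\ip{(z-\B L)e}{\psi e}_B| .
\]
Thus $(z-\B L)e=e'+\B f$ implies
\[
|z|^{1/2}\nor e_B+\nor e_1\le C\big(|z|^{-1/2}\nor{e'}_B+\nor f_{-1}\big).
\]
Since $\B L$ is compact on $\HB$, every such $z$ lies in its resolvent set.

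Insert this estimate in $S(t)=\frac1{2\pi i}\int e^{zt}(z-\B L)^{-1}dz$, integrating along the boundary of $\{|\arg z|\le\frac\pi2+\vartheta,\ |z|\ge1/t\}$. This gives $\nor{\B LS(t)e}_B\le Ct^{-1}\nor e_B$, and also \eqref{semi} without the term $\eps^{2s}$. That term may be added, because \eqref{inverse} and the boundedness of $S(t)$ give $\nor{S(t)\B f}_1\le C\eps^{-2s}\nor f_{-1}$.

Finally, $\B Le=0$ forces $D=0$ and hence $e=0$. An injective generator of a bounded semigroup on a Hilbert space has dense range, by the mean ergodic theorem. We have just seen that $S(t)\to0$ on this range, so $S(t)\to0$ strongly.
\end{proof}

\subsection{A degenerate parabolic reference flow}
Define $\kappa=\rho^{2s-2}/(m\sum_j\ell_j^2)$, which does not depend on $\eps$.

\begin{lemma}[Reference flow]\label{reference}
There are $\nu>0$ and a solution $\bar Q$, smooth on $\Omega\times[0,\infty)$, of
\[
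\kappa\,\partial_t\bar Q=F[\bar Q],\qquad \bar Q_0=\gb,\qquad \bar Q_t|_{\partial\Omega}=g,
\]
such that
\begin{equation}\label{refbounds}
\nor{\bar Q_t-V}_{C^{2s}(\Ob)}\le Ce^{-\nu t},\qquad |D^j\partial_t\bar Q_t|\le C_j\,\rho^{1-j}e^{-\nu t}\quad(j\ge0).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: existence.} For $\delta\in(0,1)$, let $Q^\delta$ be given by (P) with $\kappa_0=\kappa+\delta$. By \eqref{barrier}, for every $Q$ and every constant $y\ge0$,
\[
F[Q+y\Psi]\le F[Q]-y,\qquad F[Q-y\Psi]\ge F[Q]+y .
\]
Compatibility gives $|F[\gb]|\le C_0\kappa\Psi$. Hence $\gb\pm C_0t\Psi$ are a supersolution and a subsolution, and $|Q_h^\delta-\gb|\le C_0h\Psi$ for $h>0$.

Choose $\nu>0$ with $\nu(\kappa+1)\Psi\le1$. Then $Q_t^\delta\pm C_0he^{-\nu t}\Psi$ are also a supersolution and a subsolution. Comparing them with $Q^\delta_{t+h}$ gives $|\partial_tQ^\delta|\le C_0e^{-\nu t}\Psi$. On compact subsets of $\Omega$ the equations are parabolic uniformly in $\delta$. By (P) and the Schauder estimates, a subsequence converges as $\delta\to0$ to a solution $\bar Q$. Its time derivative $w$ satisfies
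\[
\kappa\,\partial_tw=F'[\bar Q_t]w,\qquad |w|\le C\rho e^{-\nu t},\qquad w_0=F[\gb]/\kappa\in\rho\,C^\infty(\Ob).
\]
In particular, $\bar Q_t$ attains its boundary values continuously.

\emph{Step 2: a uniform $C^{2,\sigma}$ bound.} Fix $(x_0,t_0)$. Let $R=\frac12\operatorname{dist}(x_0,\partial\Omega)$, which is comparable to $\rho(x_0)$. Use the coordinates
\[
x=x_0+Ry,\qquad t=t_0+\kappa(x_0)R^2\tau,\qquad |y|<1,\quad -1<\tau\le0,\quad t\ge0 .
\]
The ratio $\kappa(x)/\kappa(x_0)$ is bounded below, and it is bounded together with all its $y$-derivatives. In these coordinates $w$ therefore solves a uniformly parabolic equation with bounded coefficients, and $|w|\le CRe^{-\nu t_0}$. If the cylinder meets $t=0$, then $t_0\le C$ and each $y$-derivative of $w_0$ is $O(R)$.

The Krylov--Safonov estimate now bounds the $C^\sigma$ seminorm of $w_{t_0}$ on $B_{R/2}(x_0)$ by $CR^{1-\sigma}$. Together with $|w|\le C\rho$, this bounds $w_t$ in $C^\sigma(\Ob)$. Applying (E) to $F[\bar Q_t]=\kappa w_t$ shows that $\bar Q_t$ is bounded in $C^{2,\sigma}(\Ob)$, uniformly in $t$.

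\emph{Step 3: higher derivatives.} On the same cylinder, consider
\[
R^{-2}\big(\bar Q_t(x)-\bar Q_{t_0}(x_0)-\nabla\bar Q_{t_0}(x_0)\cdot(x-x_0)\big).
\]
This function is bounded, by Step 2 and the bound on $w$. It solves a concave parabolic equation in $(y,\tau)$ with structure constants independent of $(x_0,t_0)$. The arguments of $F$ stay in a fixed compact set. If the cylinder meets $t=0$, the initial datum has uniformly bounded derivatives of every order. By (P) and the Schauder estimates, all derivatives of this function are uniformly bounded on a smaller cylinder.

The same is then true of the rescaled coefficients of the equation for $w$. The Schauder estimates for that equation give the second bound in \eqref{refbounds}.

Consequently $|D^j(\kappa w_t)|\le Ce^{-\nu t}$ for $j\le2s-1$. Elliptic Schauder theory for $F[\bar Q_t]=\kappa w_t$ then bounds $\bar Q_t$ in $C^{2s,\sigma}(\Ob)$. The difference $\bar Q_t-V$ solves a linear Dirichlet problem with zero boundary data and right side $\kappa w_t$. Its coefficients are bounded in $C^{2s-2,\sigma}(\Ob)$, and its zeroth-order coefficient is $-\gamma\le0$. This gives the first bound.
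\end{proof}

Let $\bar L_t=F'[\bar Q_t]$ and $\bar L_\infty=F'[V]$. Lemma \ref{linear} applies to the family $\{\bar L_t:0\le t\le\infty\}$. Interpolating $\bar Q_t-\bar Q_\tau$ between $C^0$ and $C^6$ gives
\begin{equation}\label{holder}
|\bar L_t-\bar L_\tau|\le Ce^{-\nu\tau}\min\{1,(t-\tau)^{1/2}\}\qquad(\tau\le t).
\end{equation}

\begin{lemma}[Consistency]\label{consistency}
There is a $C^1$ path $\tilde Q$ in $V+\HB$ such that
\[
\nor{\tilde Q_t-\bar Q_t}_B\le C\eps^{3s-1}e^{-\nu t},\qquad \nor{\B F[\tilde Q_t]-\partial_t\tilde Q_t}_B\le C\eps^{s-1}e^{-\nu t}.
\]
\end{lemma}
\begin{proof}
Write $\bar Q_t-V=\rho q_t=\eta(\rho^s+\eps^s)q_t$. By \eqref{refbounds},
\[
\nor{q_t}_{C^{2s-1}(\Ob)}\le Ce^{-\nu t},\qquad |D^j\dot q_t|\le C_j\rho^{-j}e^{-\nu t}.
\]
Let $E$ be Stein's extension operator, which is bounded from $H^j(\Omega)$ to $H^j(\R^d)$ for every $j\ge0$. Define
\[
\tilde Q_t=V+\eta\,(\rho^sq_t+\eps^sKEq_t).
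\]
This path is $C^1$ in $V+\HB$, by dominated convergence. The symbol of $K$ gives
\begin{equation}\label{symbol}
\nor{Kf}_K\le\nor f_{L^2},\qquad \nor{(1-K)f}_K\le C\eps^j\nor f_{H^j(\R^d)}\quad(s\le j\le2s).
\end{equation}
Since $\tilde Q_t-\bar Q_t=\eps^s\eta(K-1)Eq_t$, the case $j=2s-1$ proves the first claim. By \eqref{inverse}, it follows that $\nor{\tilde Q_t-\bar Q_t}_{C^3}\le C\eps^se^{-\nu t}$ and
\[
\nor{\B(F[\tilde Q_t]-F[\bar Q_t])}_B\le C\eps^{-s}\nor{\tilde Q_t-\bar Q_t}_1\le C\eps^{s-1}e^{-\nu t}.
\]

Now put $f=\rho^s\dot q/\sum_j\ell_j^2$. We have $|D^if|\le C\rho^{s-i}e^{-\nu t}$ for $i\le s$. So the extension of $f$ by zero has $H^s(\R^d)$ norm at most $Ce^{-\nu t}$. Moreover,
\[
\eta F[\bar Q]=\eta\kappa\rho\,\dot q=\frac{\rho^s}{\rho^s+\eps^s}\,\frac fm=\frac fm+f',\qquad |f'|\le C\eps^s|\dot q| .
\]
Using \eqref{Aform}, we obtain
\[
\frac{\partial_t\tilde Q-\B F[\bar Q]}\eta=\sum_j\ell_j(1-K)(\ell_jf)+\eps^sKE\dot q-\A f'.
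\]
By \eqref{symbol} and \eqref{inverse}, each term has $A$-norm at most $C\eps^se^{-\nu t}$.
\end{proof}

\subsection{The critic with an exact actor}\label{sec:greedy}
Let $Q^\circ$ solve $\dot Q^\circ=\B F[Q^\circ]$ with $Q_0^\circ=\gb$. The map $F:H^2\to L^2$ is globally Lipschitz. So $Q^\circ$ exists for all time, both in $V+\HB$ and in $H^{2s}$.

\begin{proposition}\label{greedy}
There is $\eps_0>0$ such that, for each $\eps\le\eps_0$, we have $\nor{Q_t^\circ-V}_B\to0$ as $t\to\infty$.
\end{proposition}
\begin{proof}
The error $e=Q^\circ-\tilde Q$ satisfies
\[
\dot e=\B L_te+\xi_t,\qquad L_t=\int_0^1F'[\tilde Q_t+ye_t]\,dy .
\]
By Lemma \ref{consistency}, $\nor{\xi_t}_B\le C\eps^{s-1}e^{-\nu t}$ and $\nor{e_0}_B\le C\eps^{3s-1}$. For small $\eps$, the inequality
\begin{equation}\label{boot}
\nor{e_t}_{C^3}\le\eps(1+t)^{-1/4}
\end{equation}
holds strictly at $t=0$. We work on the maximal interval on which it holds. There $|L_t-\bar L_t|\le C\eps(1+t)^{-1/4}$.

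Fix $t$ in this interval, and let $S$ be the semigroup of the frozen operator $\B\bar L_t$. Then
\begin{equation}\label{duhamel}
e_t=S(t)e_0+\int_0^tS(t-\tau)\big[\xi_\tau+\B(L_\tau-\bar L_t)e_\tau\big]d\tau .
\end{equation}
By \eqref{inverse}, \eqref{semi} and \eqref{holder},
\[
\nor{e_t}_1\le\frac{C\eps^{s-1}}{(1+t)^{1/2}}+C\int_0^t\frac{e^{-\nu\tau}\nor{e_\tau}_1}{(t-\tau)^{1/2}}\,d\tau+C\eps\int_0^t\frac{(1+\tau)^{-1/4}\nor{e_\tau}_1}{t-\tau+\eps^{2s}}\,d\tau .
\]
Put $Y(t)=\sup_{\tau\le t}(1+\tau)^{1/2}\nor{e_\tau}_1$. We have the elementary bounds
\[
\int_0^t\frac{e^{-\nu\tau}\,d\tau}{(t-\tau)^{3/4}}\le\frac C{(1+t)^{3/4}},\qquad \int_0^t\frac{(1+\tau)^{-3/4}\,d\tau}{t-\tau+\eps^{2s}}\le\frac{C|\log\eps|}{(1+t)^{1/2}}.
\]
Together with H\"older's inequality for the measure $e^{-\nu\tau}d\tau$, they give
\[
Y(t)\le C\eps^{s-1}+C\Big(\int_0^te^{-\nu\tau}Y(\tau)^3d\tau\Big)^{1/3}+C\eps|\log\eps|\,Y(t).
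\]
For small $\eps$ the last term can be absorbed. Gronwall's inequality for $Y^3$ then yields $Y\le C\eps^{s-1}$.

Next take the $B$-norm in \eqref{duhamel}:
\[
\nor{e_t}_B\le C\eps^{s-1}+C\eps^{s-1}\int_0^t(t-\tau)^{-1/2}(1+\tau)^{-3/4}d\tau\le C\eps^{s-1}.
\]
Hence $\nor{e_t}_s\le C\eps^{-s}$, by \eqref{inverse}. Since $(s+2)/3>3+d/2$, Sobolev embedding and interpolation give
\[
\nor{e_t}_{C^3}\le C\nor{e_t}_1^{2/3}\nor{e_t}_s^{1/3}\le C\eps^{(s-2)/3}(1+t)^{-1/3}.
\]
For small $\eps$ this improves \eqref{boot} by a factor of two. So \eqref{boot} and its consequences hold for all $t$.

In particular, $\nor{Q_t^\circ-V}_1\le C(1+t)^{-1/2}$ and $\nor{Q_t^\circ-V}_{C^3}\le C(1+t)^{-1/4}$. Therefore
\[
\nor{F[Q_t^\circ]-\bar L_\infty(Q_t^\circ-V)}_{-1}\le C(1+t)^{-3/4}.
\]
Duhamel's formula and Lemma \ref{linear} now give
\[
\nor{Q_t^\circ-V}_B\le\nor{e^{t\B\bar L_\infty}(\gb-V)}_B+C(1+t)^{-1/4}\longrightarrow0.\qedhere
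\]
\end{proof}

\subsection{Local stability of the coupled system}
From now on $\eps\le\eps_0$ is fixed, and constants may depend on it. Consider a continuous, piecewise $C^1$ path in $(V+\HB)\times H^s$. We say that it has \emph{defect at most $\iota$} if it solves \eqref{flow} up to an additive error whose norm in $\HB\times H^s$ is at most $\iota$.

\begin{proposition}\label{local}
There are $\delta_0,C>0$, independent of $T$ and of the continuous function $\Lambda_t\ge1$, with the following property. Suppose that a path on $[0,T]$ has defect at most $\iota$ and that
\[
\delta:=\nor{Q_0-V}_B+\nor{U_0-u^*}_{s-2}+\iota(1+T)^2\le\delta_0 .
\]
Then, for $t\le T$,
\[
\nor{Q_t-V}_1\le C(1+t)^{-1/2},\qquad \nor{Q_t-V}_{C^2}+\nor{U_t-u^*}_{C^0}\le C(1+t)^{-r}.
\]
\end{proposition}
\begin{proof}
Put $e=Q-V$, $v=U-u^*$, $Je=(\nabla e,D^2e)$ and $h=\partial_a^2H(u^*,V)$. Recall that $H$ is affine in $(p,M)$ and that $\partial_aH(u^*,V)=0$. Up to the defect, the equations are therefore
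\[
\dot e=\B(\bar L_\infty e+G),\qquad \dot v=-\Lambda_t\mathcal M(v-f),\qquad \mathcal M=\A h .
\]
Here $|G|\le C(|v|^2+|v||Je|)$ for bounded $v$, and
\[
f=R_1(\cdot,v)[v,v]+R_2(\cdot,v)Je
\]
with smooth $R_1,R_2$.

\emph{Step 1: norms for the actor.} Give $L^2(\Omega;\R^k)$ the norm $|v|_h^2=\ip{hv}v$. By \eqref{repro}, $\mathcal M$ is compact, self-adjoint and positive definite on this space. The range of $\mathcal M^{1/2}$ is $H^s$, and $\nor v_A=|\mathcal M^{-1/2}v|_h$. For $j\ge0$, put $\lambda_j=2^{-j}\nor{\mathcal M}$ and let $P_j$ be the spectral projection of $\mathcal M$ on $(\lambda_j/2,\lambda_j]$.

For $0<l<s$, the interpolation space $X^l=(L^2,H^s)_{l/s,\infty}$ is the Besov space $B^l_{2,\infty}(\Omega)$. It contains $H^l$ and has the equivalent norm $\sup_j\lambda_j^{-l/(2s)}|P_jv|_h$ \cite{Tri}. For $l>d/2$ it is an algebra embedded in $C^0(\Ob)$, and composition with a smooth function maps bounded sets to bounded sets \cite{RS}. Define
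\[
[v]_t=\sup_{\tau\le t}\big(\nor{v_\tau}_{X^{s-2}}+(1+\tau)^r\nor{v_\tau}_{X^n}\big).
\]
Since $r=(s-2-n)/(2s)$, this quantity is equivalent to
\begin{equation}\label{blocks}
\sup_{\tau\le t}\ \sup_j\ \lambda_j^{-(s-2)/(2s)}(1+\lambda_j\tau)^r\,|P_jv_\tau|_h .
\end{equation}

\emph{Step 2: the actor estimate.} In the absence of a defect,
\[
\frac d{dt}|P_jv|_h\le\Lambda_t\lambda_j\big(-\tfrac12|P_jv|_h+|P_jf|_h\big).
\]
Because $\Lambda_t\ge1$, the function $y=(1+\lambda_jt)^{-r}$ satisfies
\[
\dot y\ge\Lambda_t\lambda_j\big(-\tfrac12y+(\tfrac12-r)y\big).
\]
Since $r<\frac12$, we may compare $|P_jv|_h$ with a multiple of $y$. By \eqref{blocks}, this gives $[v]_t\le C(\nor{v_0}_{s-2}+[f]_t)$.

The propagator of $-\Lambda_t\mathcal M$ is a contraction for $\nor\cdot_A$. So, for given $f$, the defect adds to $v$ a function of $H^s$ norm at most $C\iota T$. In all cases, then,
\begin{equation}\label{actor}
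[v]_t\le C(\delta+[f]_t).
\end{equation}

\emph{Step 3: closing the estimates.} Let
\[
Y(t)=\sup_{\tau\le t}\big(\nor{e_\tau}_B+(1+\tau)^{1/2}\nor{e_\tau}_1\big),\qquad W(t)=Y(t)+[v]_t .
\]
Interpolation between $H^1$ and $H^s$ gives $\nor{e_t}_{n+2}\le CY(t)(1+t)^{-r}$. Hence $[Je]_t\le CY(t)$. As long as $W(t)\le1$, we obtain
\[
[f]_t\le C(W(t)^2+Y(t)),\qquad \nor{G_t}_{C^0}\le CW(t)^2(1+t)^{-2r}.
\]
Since $2r>\frac12$,
\[
\int_0^t\frac{(1+\tau)^{-2r}}{(t-\tau)^{1/2}}\,d\tau\le C,\qquad \int_0^t\frac{(1+\tau)^{-2r}}{t-\tau+\eps^{2s}}\,d\tau\le\frac C{(1+t)^{1/2}}.
\]
Duhamel's formula and \eqref{semi} give $Y\le C(\delta+W^2)$; the defect contributes at most $C\iota(1+T)$ to $Y$. Combining this with \eqref{actor}, we get $W\le C(\delta+W^2)$ as long as $W\le1$.

The function $W$ is continuous and $W(0)\le C\delta$. So for small $\delta_0$ we have $W\le C\delta$ on $[0,T]$. The claim follows from the embeddings $H^{n+2}\subset C^2$ and $X^n\subset C^0$.
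\end{proof}

\subsection{Proofs of the main statements}\label{mainproof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The map $Q\mapsto\hat u[Q]$ is locally Lipschitz from $H^s$ to $H^{s-2}$. By Proposition \ref{greedy}, there is $T_0$ such that
\[
\nor{Q_t^\circ-V}_B+\nor{\hat u[Q_t^\circ]-u^*}_{s-2}\le\delta_0/8\qquad(t\ge T_0).
\]
Let $(Q,U)$ solve \eqref{flow} from $(\gb,0)$, with $\Lambda_t\ge\Lambda_0\ge1$. The constants below do not depend on $\Lambda$. Put
\[
y=U-\hat u[Q],\qquad \zeta=\g^UQ-F[Q],
\]
so that $\dot Q=\B(F[Q]+\zeta)$. We work on the maximal subinterval of $[0,T_0+1]$ on which the solution exists and $\int_0^t\nor\zeta_0\,d\tau\le1$. Gronwall's inequality gives
\begin{equation}\label{track}
\nor{Q_t-Q_t^\circ}_{2s}+\nor{Q_t-Q_t^\circ}_B\le C\int_0^t\nor\zeta_0\,d\tau .
\end{equation}
Hence $Q$ is bounded in $H^{s+2}$, and $\int_0^t\nor{\dot Q}_{s+2}\,d\tau\le C$. Since $H^s$ is an algebra, $\int_0^t\nor{\partial_\tau\hat u[Q_\tau]}_A\,d\tau\le C$. By \eqref{repro},
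\[
\frac12\frac d{dt}\nor y_A^2+\Lambda_t\ip{\partial_aH(U,Q)}y\le\nor{\partial_t\hat u[Q_t]}_A\,\nor y_A .
\]
The second term on the left is nonnegative by Assumption \ref{ham}. Therefore $\nor y_A\le C$, and $U$ is uniformly bounded. We may now use \eqref{coercive} in the same inequality, which gives
\[
\int_0^t\nor y_0^2\,d\tau\le C\Lambda_0^{-1},\qquad \int_0^t\nor\zeta_0\,d\tau\le C\int_0^t\nor y_0\,d\tau\le C\Lambda_0^{-1/2}.
\]
For large $\Lambda_0$, the interval is thus all of $[0,T_0+1]$.

There is then a time $t_1\in[T_0,T_0+1]$ with $\nor{y_{t_1}}_0\le C\Lambda_0^{-1/2}$. Interpolation with the $H^s$ bound gives $\nor{y_{t_1}}_{s-2}\le C\Lambda_0^{-1/s}$. Using \eqref{track} and increasing $\Lambda_0$, we obtain
\begin{equation}\label{entry}
\nor{Q_{t_1}-V}_B+\nor{U_{t_1}-u^*}_{s-2}\le\delta_0/4 .
\end{equation}
Apply Proposition \ref{local} from time $t_1$, with $\iota=0$. Together with the bounds on $[0,t_1]$, it gives global existence and the first line of \eqref{rates}.

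Finally, $V^U-V$ vanishes on $\partial\Omega$ and satisfies
\[
-L^U(V^U-V)=H(U,V)-H(u^*,V).
\]
By \eqref{coercive}, \eqref{barrier} and comparison, $0\le V^U-V\le C\nor{U-u^*}_{C^0}^2\Psi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{finite}}]
Now $\Lambda$ is constant, and the time change leading to \eqref{flow} affects only the constants. Use Gronwall's inequality on $[0,t_1]$, and then \eqref{entry} and Proposition \ref{local}. We find $\delta_1>0$, independent of $T$, with the following property.
\begin{itemize}
\item[($*$)] Suppose that a path on $[0,T']\subset[0,T]$ starts within $\delta_1$ of $(\gb,0)$ in $\HB\times H^s$ and has defect at most $\iota=\delta_1(1+T)^{-2}$. Then it satisfies \eqref{rates}, with a constant independent of $T$ and $T'$.
\end{itemize}
We verify these hypotheses for the networks obtained by interpolating the parameters in \eqref{alg} linearly in time.

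\emph{Initialization.} For bounded $\mathsf c$ and $j\le2$,
\begin{equation}\label{neuron}
\nor{\nabla_{\mathsf z}^j\mathsf n(\cdot;\mathsf z)}_{C^0}\le C,\qquad \nor{\nabla_{\mathsf z}^j\mathsf n(\cdot;\mathsf z)}_s\le C(1+|\mathsf w|)^s .
\end{equation}
Since $s>2d$, we have $\E|\mathsf w|^{3s/2}<\infty$. Independent centered random elements $\Xi_i$ of a Hilbert space satisfy $\E\nor{\sum_i\Xi_i}^{3/2}\le C\sum_i\E\nor{\Xi_i}^{3/2}$ \cite[Chapter 9]{LT}. Let $A^N$ denote the empirical NTK at initialization. By Markov's inequality, with probability at least $1-\mathfrak p/2$ both networks initially satisfy
\[
\frac1N\sum_i(1+|\mathsf w^i|)^s\le C,\qquad \nor{A^N-A}_{L^2(\mu;H^s)}\le CN^{-1/3},\qquad \Big\|N^{-3/4}\sum_i\mathsf n(\cdot;\mathsf z^i)\Big\|_s\le CN^{-1/12}.
\]
We condition on such an initialization. The starting condition in ($*$) then holds for large $N$.

\emph{Induction over steps.} Suppose that the defect is at most $\iota$ up to time $l\Delta t$, where $(l+1)\Delta t\le T$. By ($*$), the iterates so far are bounded in $C^2\times C^0$. Hence the critic's residuals up to step $l$ are bounded.

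The critic's output weights thus move at speed at most $CN^{-1/4}$, so they stay bounded. Its other parameters then move at speed at most $CN^{-1/4}$ as well. Up to time $(l+1)\Delta t$, each of its neurons has moved by at most $CTN^{-1/4}\le1$. By \eqref{neuron}, $\nor{\dot Q}_B\le C$ during step $l$. So $Q_{\phi_{l+1}}$ is bounded in $C^2$, and the same argument applies to the actor. In particular, clipping is inactive for large $N$.

During step $l$, with $G_l=\eta\,\g^{U_{\theta_l}}Q_{\phi_l}$, we have
\[
\dot Z_t(x)=\int\frac1N\sum_i\nabla_{\mathsf z}\mathsf n(x;\mathsf z_t^i)\cdot\nabla_{\mathsf z}\mathsf n(y;\mathsf z^i_{l\Delta t})\,G_l(y)\,d\mu_l(y),
\]
up to the normalizing constant of \eqref{Aform}. We compare this with \eqref{flow} in $H^s$ through four replacements.
\begin{enumerate}
\item Replacing the parameters by their initial values costs $CTN^{-1/4}$, by \eqref{neuron}.
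\item Replacing $\mu_l$ by $\mu$ causes an error whose second moment, given the past, is at most $C/\mathfrak m$.
\item Replacing $A^N$ by $A$ costs $CN^{-1/3}$.
\item Replacing $G_l$ by its value at time $t$ costs $C\Delta t$.
\end{enumerate}
The same four bounds hold for the actor. Under the hypotheses on $N$ and $\Delta t$, the deterministic errors total at most $\iota/2$. By Chebyshev's inequality, the probability that the defect first exceeds $\iota$ during step $l$ is at most $C/(\mathfrak m\iota^2)$. Summing over at most $T/\Delta t$ steps gives $CT^5/(\mathfrak m\Delta t)$, which is at most $\mathfrak p/2$ by the hypothesis on $\mathfrak m$. Now apply ($*$).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{diverge}}]
Here $\B$ has its original normalization from \eqref{ode}. By \eqref{repro}, $\B$ is bounded from $L^1$ to $\HB\subset C^2(\Ob)$, and $\B C_c^\infty(\Omega)$ is dense in $\HB$. Approximate a Morse function that equals $\rho$ near $\partial\Omega$. This gives $f_0\in C_c^\infty(\Omega)$ such that the critical set $\mathcal C$ of $\B f_0$ in $\Ob$ is finite, interior and nondegenerate. Hence $|\nabla\B f_0|\ge C^{-1}\operatorname{dist}(\cdot,\mathcal C)$.

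For small $R$, let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one within distance $R$ of $\mathcal C$ and to zero beyond distance $2R$. Put $L_0=\frac12\Delta-\gamma$. The operator $\chi L_0\B$ has norm $O(R^d)$ on $L^1$. So the equation
\[
f=(1-\chi)f_0+\chi L_0\B f
\]
has a solution with $\nor{f-f_0}_{L^1}\le CR^d$. This solution is bounded and compactly supported. It is smooth by bootstrapping, since $K$ gains $2s$ derivatives.

Set $V=\B f$. Since $d\ge2$, for small $R$ we have $|\nabla V|\ge C^{-1}R-CR^d>0$ at distance at least $R/2$ from $\mathcal C$. Within distance $R$ of $\mathcal C$ we have $f=L_0V$. Therefore
\[
b=(f-L_0V)\frac{\nabla V}{|\nabla V|^2},
\]
taken to be zero near $\mathcal C$, is smooth on $\Ob$, and $L_0V+b\cdot\nabla V=f$.

Take this drift, $\Phi=\mathrm{Id}$, $g=0$ and $c=-f+|a|^2/(1+|a|^2)$. Then $\hat u=0$ and $V$ is the value function. The extension $\gb=0$ is compatible, because $F[0]=-f$ has compact support. Along \eqref{ode} we have $U_t=0$. Also $\B\g^0(yV)=(y-1)V$ for every $y\in\R$, which gives the stated solution.
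\end{proof}

\begin{thebibliography}{99}
\bibitem{AKA} J. Achiam, E. Knight and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
\bibitem{Baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{CHJS} S. N. Cohen, J. Hebner, D. Jiang and J. Sirignano. Neural actor-critic methods for Hamilton--Jacobi--Bellman PDEs: asymptotic analysis and numerical studies. arXiv:2507.06428, 2025.
\bibitem{CJS} S. N. Cohen, D. Jiang and J. Sirignano. Neural Q-learning for solving PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{DPG} G. Da Prato and P. Grisvard. Sommes d'op\'erateurs lin\'eaires et \'equations diff\'erentielles op\'erationnelles. \emph{J. Math. Pures Appl.} 54, 1975.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
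\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678, 2026.
\bibitem{GR} K. E. Gustafson and D. K. M. Rao. \emph{Numerical Range}. Springer, 1997.
\bibitem{IRZ} K. Ito, C. Reisinger and Y. Zhang. A neural network-based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{Kry} N. V. Krylov. \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel, 1987.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lie} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{MM} K. S. McFall and J. R. Mahan. Artificial neural network method for solution of boundary value problems with exact satisfaction of arbitrary boundary conditions. \emph{IEEE Trans. Neural Netw.} 20, 2009.
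\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{RZ} C. Reisinger and Y. Zhang. Regularity and stability of feedback relaxed controls. \emph{SIAM J. Control Optim.} 59, 2021.
\bibitem{RS} T. Runst and W. Sickel. \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter, 1996.
\bibitem{Saf} M. V. Safonov. On the classical solution of nonlinear elliptic equations of second order. \emph{Math. USSR-Izv.} 33, 1989.
\bibitem{SSC} J. Sirignano, K. Spiliopoulos and S. N. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.
\bibitem{Tri} H. Triebel. \emph{Interpolation Theory, Function Spaces, Differential Operators}. North-Holland, 1978.
\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.
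\bibitem{YAA} G. Yang, A. Ajay and P. Agrawal. Overcoming the spectral bias of neural value approximation. arXiv:2206.04672, 2022.
\bibitem{ZL1} M. Zhou and J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816, 2023.
\bibitem{ZL2} M. Zhou and J. Lu. Solving time-continuous stochastic optimal control problems: algorithm design and convergence analysis of actor-critic flow. arXiv:2402.17208, 2024.
\end{thebibliography}

\end{document}
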